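# Mean Delay of Slotted Aloha with Batch Service: Large-Population Limits and a Sharp Transition for Finite Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze slotted Aloha with $n$ identical buffered nodes and Bernoulli arrivals, where the winner of a contention sends up to $M$ packets. The known formula for the mean waiting time $\overline W$ treats the queues as independent and depends on a root of a fixed-point equation. We drop the independence assumption. For transmission probability $c/n$ and a fixed load $\rho$ below saturation, we prove that the formula is asymptotically exact whenever the root is unique. However, there can be three roots. For every finite $M$, we prove that on each interval of loads with three roots, the steady state follows the smallest root below a critical load and the largest root above it. The transition window vanishes as $n\to\infty$; the critical load may depend on $n$. For large $c$ and $e^c\le M\le\infty$, we show that the change of root occurs at $\rho=e^{-(1/2+o(1))c}$. Finally, as $n\to\infty$ and then $\rho\to0$, the minimum of $\overline W$ over all transmission probabilities is asymptotic to $n/\ln(1/\rho)$ for fixed finite $M$, and to half of this for $M=\infty$.

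## I. Introduction

In slotted Aloha, idle slots and collisions consume much of the channel. Batch service reduces this loss by letting a successful node keep the channel for up to $M$ packets. The gain in saturated throughput is easy to calculate. The delay is harder to obtain, because each queue affects the others both by contending and by holding the channel.

Huang, Ye and Lee [1] approximated each node by a vacation queue that faces a constant attempt rate $G$. Their main result [1, Theorem 3] expresses the mean waiting time through $G$, which solves a fixed-point equation. This leaves two questions. Does the formula describe the actual interacting queues? If the equation has several solutions, which one should be used?

The second question matters even in a stable network. With $M=10$, load $3/7$ and transmission probability $4/n$, there are three solutions. The two extreme ones predict about $0.7n$ and $50n$ slots.

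### A. Previous Works

Delay formulas based on decoupled queues were derived for classical Aloha in [2], for batch service in [1], and for connection-based variants in [3]–[5]. For $M=1$, exact results include the stability condition of the symmetric network [6] and the mean delay of two symmetric nodes [7].

Bordenave, McDonald and Proutière [8] justified decoupling for large classical Aloha networks. Their theorem on stationary distributions assumes a globally stable mean-field equilibrium. Cecchi, Borst, van Leeuwaarden and Whiting [9] proved convergence of the scaled stationary delay for CSMA on a complete interference graph, where the equilibrium is unique. These are the closest rigorous results that we know. Neither decides between competing equilibria.

Bistability of Aloha goes back to Carleial and Hellman [10], and metastability of related protocols is studied in [11], [12]. Sharp transitions between equilibria are known for some birth–death models with explicit stationary laws; see, for example, [13]. No such explicit law is known for the present network.

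Our proofs borrow several ideas. We view the channel as a random polling system [14] and use the monotonicity of polling systems [15], [16]. The principle that small influences force a sharp threshold is due to Russo [17]. Biskup and Chayes [18] deduce first-order transitions of spin systems from the branches of a mean-field equation.

### B. Our Contributions

A change of clock turns the network into a monotone Markov chain. For finite $M$, we bound the stationary variance of its traffic intensity through a derivative with respect to the load. This gives concentration at most loads without any mixing-time estimate, so it also applies when several equilibria coexist. The results for the symmetric network are as follows.

1. For every $n$ and $M$, we determine the bounded delay region up to its boundary (Theorem 1).
2. For transmission probability $c/n$, we prove the delay formula of [1] to leading order when the root is unique. For finite $M$ and three roots, we prove a sharp switch between the extreme roots. For large $c$ and $M\ge e^c$, we locate the switch on the logarithmic scale (Theorems 2 and 3).
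3. We show that no transmission probability gives a delay sublinear in $n$, and we find the optimal constant in light traffic (Theorem 4).

Section II describes the network and its stability. Section III compares a node with a bulk-service queue. Section IV determines the attempt rate, and Section V derives the delay. Section VI concludes.

## II. Overview and Preliminary Stability Analysis

We use the protocol of [1] under the following assumptions.

- **A1.** There are $n\ge2$ nodes with infinite first-in-first-out buffers.
- **A2.** At the start of each slot, each node independently receives a packet with probability $\lambda$. The load is $\rho=n\lambda\in(0,1)$, written $\hat\lambda$ in [1].
- **A3.** In a free slot, each backlogged node independently attempts with probability $r\in(0,1)$. The slot is *wasted* unless exactly one node attempts.
- **A4.** A node that attempts alone while holding $x_i$ packets sends $B_i=\min(x_i,M)$ of them, one per slot, starting in that slot. Here $1\le M\le\infty$.

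The waiting time of a packet is zero if it is sent in its arrival slot. We write $\overline W$ for the long-run mean waiting time, and set $\overline W=\infty$ if the network is not positive recurrent.

### A. A Monotone Representation

Let $x$ be the vector of queue lengths at the start of a free slot, including that slot's arrivals. Let $|x|=\sum_i x_i$, and let $K=K(x)$ count the backlogged nodes. Define
$$h(k)=\frac{(1-r)^{1-k}}{r}-k,\qquad 0\le k\le n.$$
Then $h(0)=(1-r)/r>0$, and
$$0\le h(k+1)-h(k)=(1-r)^{-k}-1\le H:=(1-r)^{-n}.\tag{1}$$

An *arrival vector* $\Xi$ consists of $n$ independent Bernoulli$(\lambda)$ variables. Put $Tg(x)=Eg(x+\Xi)$, and let $e_i$ be the $i$th unit vector. Let $X_t$ be the continuous-time chain with semigroup $P_t$ and generator
$$Lg(x)=h(K)\,[Tg(x)-g(x)]+\sum_{i=1}^n\big[T^{B_i}g(x-B_ie_i)-g(x)\big].\tag{2}$$
Thus wasted slots occur at rate $h(K)$, and each node is *polled* at rate one. If we ignore polls of empty nodes, the next event is a poll of a given backlogged node with probability
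$$\frac1{K+h(K)}=r(1-r)^{K-1}.$$
The successive events therefore have exactly the law prescribed by A1–A4. The chain is irreducible and has bounded rates.

We construct $X$ as follows. Each node has a Poisson process of polls, and each poll is marked with an independent sequence of arrival vectors. There is also a unit-intensity Poisson process on $[0,\infty)\times[0,h(n)]$ whose points are marked with arrival vectors. A point $(t,v)$ produces a wasted slot if $v\le h(K(X_{t-}))$.

**Lemma 1.** *In the coordinatewise order, $X_t$ is stochastically nondecreasing in $X_0$ and in $\lambda$. If $X_0=0$, it is also stochastically nondecreasing in $t$.*

*Proof.* Use common Poisson points and generate the arrivals from common uniform variables. The functions $h(K)$, $B_i$ and $x_i-B_i$ are nondecreasing, so each event preserves the order. The last assertion follows from the Markov property, since $0$ is the least state. ∎

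Per unit of the new time, slots elapse at rate $\sigma$ and each node receives packets at rate $A$, where
$$\sigma(x)=h(K)+\sum_iB_i,\qquad A(x)=\lambda\sigma(x).$$
Let $\pi$ be the stationary law of $X$, when it exists. If a batch starts in state $x$, the mean number of packets present $j$ slots later is $|x|-(1-\rho)j$, for $0\le j<B_i$. The renewal-reward theorem and Little's law give
$$\rho(\overline W+1)=\frac{\pi(\sigma|x|)-\frac{1-\rho}{2}\sum_i\pi\big(B_i(B_i-1)\big)}{\pi(\sigma)}.\tag{3}$$

### B. Bounded Delay Region

Put $\kappa=\rho/(1-\rho)$. For $c>0$, define
$$f(y)=\frac{e^{cy}}c-y,\qquad \rho_{\rm sat}^{(n)}=\frac{M}{M+h(n)/n},\qquad \rho_{\rm sat}=\frac{M}{M+f(1)}.$$
Both ratios are read as $1$ when $M=\infty$. The function $f$ is positive and increasing on $[0,1]$.

In the *large-population regime*, the parameters $M$, $c$ and $\rho<\rho_{\rm sat}$ are fixed, $r=c/n$, and $n\to\infty$. Then $h(k)/n-f(k/n)\to0$ uniformly in $k$. Unless stated otherwise, constants $C$ may depend on the fixed parameters, but not on $n$.

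**Theorem 1.** *If $\rho<\rho^{(n)}_{\rm sat}$, the network is positive recurrent and $\overline W<\infty$. If $\rho>\rho^{(n)}_{\rm sat}$, it is transient. In the large-population regime, there is a constant $a_*<M$ such that*
$$\pi(x_1^2)=O(1),\qquad \pi\big([(A-a_*)^+]^2\big)\to0.\tag{4}$$

*Proof.* We use Foster's criterion and the standard comparison bound: if $V,g_1,g_2\ge0$ and $LV\le g_2-g_1$, then $\pi(g_1)\le\pi(g_2)$.

Let $M<\infty$ and $b=1+\lambda(e^\gamma-1)$, where $\gamma>0$. By (2),
$$Le^{\gamma x_i}\le e^{\gamma x_i}\big[h(n)(b-1)+n(b^M-1)+e^{-\gamma B_i}-1\big].$$
For $x_i\ge M$, the bracket equals $\gamma(\lambda h(n)+\rho M-M)+O(\gamma^2)$. If $\rho<\rho_{\rm sat}^{(n)}$, a small $\gamma$ therefore gives $Le^{\gamma x_i}\le C-\delta e^{\gamma x_i}$ with $\delta>0$. This proves positive recurrence and an exponential moment bound, which is uniform in the large-population regime. The second part of (4) holds with $a_*=\rho(f(1)+M)$.

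If $\rho>\rho_{\rm sat}^{(n)}$, then on $\{\min_i x_i\ge M\}$ the chain is a random walk with bounded jumps and positive drift in every coordinate. From a sufficiently large state it stays in this set forever with positive probability. Hence it is transient.

Let $M=\infty$ and $\mu=\kappa h(n)$. Then $L|x|\le(1-\rho)(\mu-|x|)$. The expected squared jumps of $|x|$, weighted by their rates, sum to at most
$$Q=2h(n)+\rho|x|+(1-\rho)^2\sum_i x_i^2.$$
Using $\sum_i x_i^2\le|x|^2$ in the first line, we obtain
$$\begin{aligned}
L|x|^2&\le-(1-\rho)|x|^2+\rho(2h(n)+1)|x|+2h(n),\\
L\sum_i x_i^2&\le-(1-\rho\lambda)\sum_i x_i^2+(2\lambda|x|+\rho)\sigma,\\
L[(|x|-\mu)^+]^2&\le-2(1-\rho)[(|x|-\mu)^+]^2+Q.
\end{aligned}$$
The first inequality gives positive recurrence and $\pi(|x|^2)<\infty$. In the large-population regime, the three inequalities give in turn $\pi(|x|^2)=O(n^2)$, $\pi(\sum_i x_i^2)=O(n)$ and $\pi([(|x|-\mu)^+]^2)=O(n)$. So (4) holds with $a_*=\kappa f(1)$.

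In both stable cases, (3) is finite. ∎

## III. Bulk-Service Model for an Access Node

We now work in the large-population regime. Limits may be taken along any sequence of values of $n$. For a function $Y$ of the state, write $Y\lesssim a$ if $\pi((Y-a)^+)\to0$, and $Y\gtrsim a$ if $\pi((a-Y)^+)\to0$. For $u:\mathbb Z_+\to\mathbb R$, put $\langle u\rangle(x)=n^{-1}\sum_i u(x_i)$ and $\Delta u(k)=u(k+1)-u(k)$.

For $0\le y<1$, let
$$S(y)=\sum_{j=1}^M y^j.$$
Consider a single queue with arrival rate $a=S(y)$, from which up to $M$ packets are removed at rate one. Its generator is
$$\mathcal Gu(k)=a\,\Delta u(k)+u((k-M)^+)-u(k).$$
Its stationary law is $\nu_y(k)=(1-y)y^k$, because $a\nu_y(k)=\sum_{j=1}^M\nu_y(k+j)$. The next lemma compares the network with this queue.

**Lemma 2.** *Suppose that $0\le\Delta\varphi\le1$. If $A\lesssim S(y)$, then $\langle\varphi\rangle\lesssim\nu_y(\varphi)$. The same holds with $\gtrsim$ in both places.*

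*Proof.* Let $u_t=e^{t\mathcal G}\varphi$. Two copies of the single queue with common clocks keep their order. Their distance never increases, and they have merged by the time the upper one empties. Hence
$$0\le\Delta u_t\le1,\qquad |u_t(k)-\nu_y(\varphi)|\le k+\frac y{1-y},\qquad \lim_{t\to\infty}u_t(k)=\nu_y(\varphi).\tag{5}$$

If $0\le\Delta u\le1$, then $|u(k+m)-u(k)-m\Delta u(k)|\le m(m-1)$. A poll of node $j\ne i$ thus changes $u(x_i)$ on average by $\lambda B_j\Delta u(x_i)$, with error at most $\lambda^2B_j^2$. Arrivals during the batch of node $i$ itself contribute at most $\lambda B_i$. Therefore
$$\big|L\langle u\rangle-\langle\mathcal Gu\rangle-(A-a)\langle\Delta u\rangle\big|\le\lambda^2\sum_jB_j^2+\frac{2\lambda|x|}n.$$
By (4), the right side has stationary mean $O(1/n)$.

Start $X$ from $\pi$, fix $t$, and apply Dynkin's formula to $\langle u_{t-s}\rangle(X_s)$. Each jump of this process is at most $1/n$ times the number of arrivals and departures in the event. So its martingale part has variance at most
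$$Ctn^{-2}\,\pi\Big(h(n)+\sum_jB_j^2\Big)=O(1/n).$$
It follows that
$$\langle\varphi\rangle(X_t)=\langle u_t\rangle(X_0)+\int_0^t\big[(A-a)\langle\Delta u_{t-s}\rangle\big](X_s)\,ds+R_n,$$
where $E|R_n|\to0$. If $A\lesssim a$, we obtain
$$\limsup_n\pi\big((\langle\varphi\rangle-\nu_y(\varphi))^+\big)\le\limsup_n\pi\big(|u_t(x_1)-\nu_y(\varphi)|\big).$$
By (4) and (5), the right side tends to zero as $t\to\infty$. For the other direction, take negative parts. ∎

## IV. Attempt Rate

If a fraction $y$ of the nodes is backlogged, the attempt rate is $G=cy$. With this substitution, the equation of [1, Theorem 2] becomes
$$D(y):=\kappa f(y)-S(y)=0,\qquad 0<y<1.\tag{6}$$

**Lemma 3.** *For $\rho<\rho_{\rm sat}$, equation (6) has between one and three roots, counted with multiplicity. The root is unique if $M\le2$ or $c\le1$. The loads with three distinct roots $y_1<y_2<y_3$ form an open set. On each of its components, the roots are continuous in $\rho$; $y_1$ and $y_3$ strictly increase, and $y_2$ strictly decreases.*

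*Proof.* We have $D(0)>0$, and $D<0$ near $1$, so a root exists. The Taylor coefficients of $D$ are
$$d_0=\kappa/c,\qquad d_1=-1,\qquad d_j=\kappa c^{j-1}/j!-\mathbf 1\{j\le M\}\quad(j\ge2).$$
The sequence $c^{j-1}/j!$ is unimodal. Thus the coefficients change sign at most three times if $M=\infty$, at most four times if $M<\infty$, and twice if $M\le2$.

By Descartes' rule for power series [19, Part V], the number of positive zeros within the radius of convergence is at most the number of sign changes. For finite $M$, one zero exceeds $1$, since $D(1)<0$ and $D(y)\to\infty$. This proves the counts, including uniqueness for $M\le2$. If $c\le1$, then $D(y)/y$ is strictly decreasing on $(0,1)$, so the root is again unique.

Three distinct roots must be simple, and $D'$ has signs $-,+,-$ at them. Since $\partial D/\partial\rho>0$, the remaining claims follow from the implicit function theorem. ∎

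Along a given sequence of values of $n$, define
$$\underline y=\sup\{y\in[0,1):A\gtrsim S(y)\},\qquad \overline y=\inf\{y\in[0,1):A\lesssim S(y)\}.$$
By (4), $\underline y\le\overline y<1$. Both extrema are attained, since $S$ is continuous. We say that the network *selects* $y$ if $\underline y=\overline y=y$, that is, if $A\to S(y)$ in $L^1(\pi)$. Lemma 2 then shows that the actual attempt rate $rK$ converges to $cy$ in $L^1(\pi)$.

Two further estimates decide which root is selected. The first is the main step of the paper.

**Lemma 4.** *Fix $M<\infty$ and $c>0$, and let $r=c/n$. For all large $n$,*
$$\int_0^{\rho_{\rm sat}^{(n)}}\operatorname{Var}_\pi(\sigma/n)\,d\rho\le C(M,c)\,n^{-1/3}.$$

*Proof.* See Appendix A. ∎

**Lemma 5.** *For each $\theta\in(0,1)\setminus\{1/2\}$, the following holds for all sufficiently large $c$.*

*(a) Let $\theta<1/2$ and $\rho\ge e^{-\theta c}$. For $n\ge n_0(\theta)$, every positive recurrent network with $r\ge c/n$ satisfies $\pi(K<n/2)\le ne^{-n}$, whatever its batch size.*

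*(b) Let $\theta>1/2$, $\rho=e^{-\theta c}$, $r=c/n$, and fix $M$ with $e^c\le M\le\infty$. Then $\pi(K\ge n/2)\to0$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *The following hold in the large-population regime.*

*(a) If $y_{\min}$ and $y_{\max}$ are the extreme roots of (6), then $y_{\min}\le\underline y\le\overline y\le y_{\max}$.*

*(b) Let $M<\infty$, and let $J$ be a component of the set of loads with three distinct roots. There are loads $\rho_n$ in the closure of $J$ with the following property. For every $\rho\in J$ and $\delta>0$, the network selects $y_1$ along any sequence on which $\rho\le\rho_n-\delta$. It selects $y_3$ along any sequence on which $\rho\ge\rho_n+\delta$.*

*(c) For each $\theta\in(0,1)\setminus\{1/2\}$ there is a constant $c_0(\theta)$ with the following property. If $c\ge c_0(\theta)$, $\rho=e^{-\theta c}$ and $e^c\le M\le\infty$, then $\rho<\rho_{\rm sat}$ and (6) has three distinct roots. The network selects $y_1$ if $\theta>1/2$, and $y_3$ if $\theta<1/2$.*

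*Proof.* (a) Uniformly in the state,
$$A=\rho f(K/n)+\rho\langle\min(\cdot,M)\rangle+o(1).\tag{7}$$
Apply Lemma 2 to $\mathbf 1\{k\ge1\}$ and $\min(k,M)$, whose means under $\nu_y$ are $y$ and $S(y)$. We find that $A\lesssim S(y)$ implies
$$A\lesssim\rho f(y)+\rho S(y)=S(y)+(1-\rho)D(y),$$
and likewise for $\gtrsim$. The extremality of $\overline y$ and $\underline y$ now forces
$$D(\underline y)\le0\le D(\overline y).\tag{8}$$
Since $D>0$ below $y_{\min}$ and $D<0$ on $(y_{\max},1)$, this proves (a).

(b) Let $y^\circ$ be the value of $y_2$ at some fixed load in $J$. By the monotonicity in Lemma 3, $y_1<y^\circ<y_3$ throughout $J$. Define
$$\rho_n=\inf\{\rho\in J:\ \rho<\rho_{\rm sat}^{(n)},\ \pi(K)>ny^\circ\},$$
with $\rho_n=\sup J$ if the set is empty.

Take any sequence of values of $n$. By Lemma 1, $\pi(\sigma/n)$ is nondecreasing in the load, and it is uniformly bounded. Helly's selection theorem and Lemma 4 give a subsequence along which, for almost every load $\rho'\in J$, the mean of $\sigma/n$ converges and its variance tends to zero. At each such load $\underline y=\overline y$. By (8), their common value $y(\rho')$ is a root.

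The function $y(\rho')$ is nondecreasing by Lemma 1, whereas $y_2(\rho')$ strictly decreases. The two can agree at no more than one load. So $y(\rho')\in\{y_1(\rho'),y_3(\rho')\}$ for almost every $\rho'\in J$.

Suppose that $\rho\le\rho_n-\delta$ along the sequence. For almost every $\rho'\in(\rho,\rho+\delta)$, we have $y(\rho')=\lim\pi(K)/n\le y^\circ$, and hence $y(\rho')=y_1(\rho')$. By Lemma 1, $\overline y\le y_1(\rho')$ at load $\rho$. Letting $\rho'\downarrow\rho$ and using (a) shows that $y_1(\rho)$ is selected along the subsequence.

If instead $\rho\ge\rho_n+\delta$, almost every $\rho'\in(\rho-\delta,\rho)$ has $y(\rho')\ge y^\circ$, and hence $y(\rho')=y_3(\rho')$. Letting $\rho'\uparrow\rho$ shows that $y_3(\rho)$ is selected. In both cases every subsequence has a further subsequence with the stated limit, which proves (b).

(c) For large $c$ we have $\kappa f(1)<e^c\le M$, so $\rho<\rho_{\rm sat}$. For fixed $y\in(0,1)$, the quantity $\kappa f(y)$ tends to $0$ as $c\to\infty$ if $y<\theta$, and to $\infty$ if $y>\theta$. Also $y\le S(y)\le y/(1-y)$. Thus $D(\theta/2)<0<D((1+\theta)/2)$, and there are three distinct roots. The sign of $D(1/2)$ shows that
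$$y_2<\tfrac12<y_3\ \text{ if }\theta<\tfrac12,\qquad y_1<\tfrac12<y_2\ \text{ if }\theta>\tfrac12.$$

If $\theta<1/2$, Lemma 5(a) and (7) give $A\gtrsim\rho f(1/2)\ge S(1/2)$. So $\underline y\ge1/2$, and (8) gives $\underline y\ge y_3$.

If $\theta>1/2$, then Lemma 5(b), part (a) and Lemma 2 give
$$A\lesssim\rho f(1/2)+\rho S(y_3)\le\frac{\rho e^{c/2}+\rho\kappa e^c}{c}\le\frac12\le S(1/2).$$
So $\overline y\le1/2$, and (8) gives $\overline y\le y_1$. Part (a) completes both cases. ∎

## V. Delay Performance

We now convert the attempt rate into a waiting time. Define
$$w(y)=\frac{y}{\rho(1-y)}.$$

**Theorem 3.** *Fix $1\le M\le\infty$, $c>0$ and $\rho<\rho_{\rm sat}$. Let $r=c/n$ and $n\to\infty$.*

*(a) We have*
$$w(y_{\min})\le\liminf\frac{\overline W}n\le\limsup\frac{\overline W}n\le w(y_{\max}).$$
*In particular, $\overline W/n\to w(y)$ if (6) has a unique root $y$.*

*(b) Let $M<\infty$, and let $J$ and $\rho_n$ be as in Theorem 2(b). For every $\rho\in J$ and $\delta>0$,*
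$$\frac{\overline W}{n}\longrightarrow\begin{cases}w(y_1)&\text{along any sequence with }\rho\le\rho_n-\delta,\\ w(y_3)&\text{along any sequence with }\rho\ge\rho_n+\delta.\end{cases}$$

*(c) Let $\rho=e^{-\theta c}$, $c\ge c_0(\theta)$ and $e^c\le M\le\infty$. Then $\overline W/n\to w(y_1)$ if $1/2<\theta<1$, and $\overline W/n\to w(y_3)$ if $0<\theta<1/2$.*

*Proof.* Put $\bar x=|x|/n$. Since $\pi(\sigma)\ge h(0)\sim n/c$, equations (3) and (4) give
$$\lambda\overline W=\frac{\pi(A\bar x)}{\pi(A)}+O(1/n),$$
and $\pi(A)$ is bounded away from zero.

Let $Y$ be either $(\bar x-\rho w(\overline y))^+$ or $(\rho w(\underline y)-\bar x)^+$. Lemma 2 with $\varphi(k)=k$ gives $\pi(Y)\to0$, and (4) bounds $\pi(Y^2)$. By the Cauchy–Schwarz inequality and (4),
$$\pi(AY)\le a_*\pi(Y)+\|(A-a_*)^+\|_2\,\|Y\|_2\to0.$$
Hence all limit points of $\overline W/n$ lie in $[w(\underline y),w(\overline y)]$. The claims follow from Theorem 2. ∎

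To compare this with [1], let $y=G/c$ be a root of (6). To leading order, the vacation and busy-period moments of [1] are
$$\lambda\overline{Y_1}=S(y),\qquad B'(1)=\sum_{k=1}^My^{k-1},\qquad B''(1)=2\sum_{k=1}^M(k-1)y^{k-1}.$$
Substituting them into [1, Theorem 3] gives $nw(y)$. Theorem 3 thus proves that formula when the root is unique, and parts (b) and (c) identify the root to which it applies when there are three.

### A. Batch Sizes $M=1$ and $M=2$

By Lemma 3, the root is unique at every load below saturation. The formula of [1] is therefore asymptotically exact throughout that range. The same is true for every $M$ when $c\le1$.

### B. Larger Finite Batch Sizes

For $M=10$, $c=4$ and $\rho=3/7$, direct evaluation gives $D(0.3)<0<D(0.7)$ and $D(1)<0$. The extreme roots are near $0.23$ and $0.955$, which yields the two predictions quoted in Section I. By Theorem 3(b), outside a vanishing window around $\rho_n$, the delay follows one of the two extreme branches. Neither the middle root nor a mixture of the branches occurs there. Theorem 3(c) shows that no rule such as "take the smallest root" or "take the largest root" is valid in general.

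### C. Unlimited Batches and the Best Transmission Probability

With $M=\infty$, Theorem 1 gives a finite delay for every $r$. At small load, the smallest root suggests that $\overline W/n$ can be made arbitrarily small by increasing $c$. The change of root prevents this. Let $W_n^*=\inf_{0<r<1}\overline W$.

**Theorem 4.** *For every fixed $M\le\infty$ and $\rho\in(0,1)$, we have $\liminf_n W_n^*/n>0$. As $\rho\to0$ with $M$ fixed, both $\liminf_nW^*_n/n$ and $\limsup_nW_n^*/n$ equal*
$$\frac{1+o(1)}{\ln(1/\rho)}\quad\text{if }M<\infty,\qquad\qquad\frac{1+o(1)}{2\ln(1/\rho)}\quad\text{if }M=\infty.$$

*Proof.* A packet cannot be sent before its node makes an attempt in or after the arrival slot. Hence
$$\overline W\ge1/r-1.\tag{9}$$

In a positive recurrent network, arrivals balance departures, so $\pi(h(K))=(1-\rho)\pi(\sigma)$. Count only the wasted slots in the numerator of (3). Since $h$ is nondecreasing,
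$$\rho(\overline W+1)\ge(1-\rho)\frac{\pi(h(K)K)}{\pi(h(K))}\ge(1-\rho)\pi(K).$$
Take $\theta<1/2$ and a sufficiently large $c$ with $\rho\ge e^{-\theta c}$. Use (9) for $r<c/n$, and the last inequality with Lemma 5(a) for $r\ge c/n$. This gives
$$\liminf_n\frac{W_n^*}n\ge\min\Big\{\frac1c,\frac{1-\rho}{2\rho}\Big\}>0.$$

For $M=\infty$, put $c=\ln(1/\rho)/\theta$. Letting $\rho\to0$ and then $\theta\uparrow1/2$ proves the lower bound. For the upper bound, take $1/2<\theta<1$. For small $\rho$ we have $D(2\kappa/c)<0$, so $cy_1\le2\kappa$. Then
$$w(y_1)=\kappa f(y_1)/\rho\le(1+o(1))/c.$$
Apply Theorem 3(c) and let $\theta\downarrow1/2$.

For finite $M$, a finite delay requires $\rho\le\rho_{\rm sat}^{(n)}$. This implies $e^{nr-1}/(nr)\le1+M/\rho$, so $nr\le(1+o(1))\ln(1/\rho)$. Now (9) gives the lower bound. Conversely, take $c=\alpha\ln(1/\rho)$ with $0<\alpha<1$. Then $\kappa e^c\to0$, so $\rho<\rho_{\rm sat}$ for small $\rho$. Every root satisfies
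$$cy\le cS(y)\le\kappa e^{cy}\le\kappa e^c,$$
and therefore $y\le(1+o(1))\rho/c$. Apply Theorem 3(a) and let $\alpha\uparrow1$. ∎

## VI. Conclusion

We derived the large-population delay of symmetric slotted Aloha with batch service directly from the interacting queues. The decoupled formula is asymptotically exact when its root is unique. With finite $M$ and three roots, the delay switches sharply between the extreme ones. In light traffic, unlimited batches improve the optimal delay by a factor of two over any fixed batch size.

Some questions remain open. We have not proved that $\rho_n$ converges. At loads with a double root, and for $M=\infty$ with three roots outside the range of Theorem 3(c), Theorem 3 gives only the bounds of part (a).

## Appendix A: Proof of Lemma 4

Constants in this appendix depend only on $M$ and $c$. Let $F=\sigma/(h(n)+nM)$. This function does not depend on $\lambda$ and takes values in $[0,1]$. By (1),
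$$0\le F(x+e_i)-F(x)\le\ell:=(H+1)/n.$$
By Lemma 1, $g_t=P_tF$ is nondecreasing. We first show that one extra slot, and then one extra packet, has a small effect on $g_t$, uniformly in time.

*Step 1: an extra slot.* We claim that
$$\omega:=\sup_{t,x}\,[Tg_t(x)-g_t(x)]\le Cn^{-1/3}.\tag{10}$$
Let $X_0=x$, let $Z$ be an independent arrival vector, and put $\tau=n^{-1/3}$. Let $\mathcal B$ be the event that, during $[0,\tau]$, either a node in the support of $Z$ is polled or some Poisson point $(s,v)$ satisfies
$$h(K(X_{s-}))<v\le h(K(X_{s-}+Z)).$$
By (1), $\Pr(\mathcal B)\le\tau(1+H)E|Z|\le\tau(1+H)$. Outside $\mathcal B$, adding $Z$ at any time $u\le\tau$ produces the path $X_s+Z$ on $[u,\tau]$. For $t\le\tau$, it follows that $Tg_t(x)-g_t(x)\le\Pr(\mathcal B)+\ell$.

For $t>\tau$, we may postpone the addition of $Z$ from time $0$ to an independent uniform time in $[0,\tau]$. This changes the expectation of $F$ by at most $\Pr(\mathcal B)$. The postponed addition amounts to inserting a uniform marked point into the rectangle $[0,\tau]\times[0,h(0)]$, all of whose points produce wasted slots.

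The number $N$ of original points in this rectangle is Poisson with mean $m=\tau h(0)$. The point process with the insertion has density $N/m$ with respect to the original one. Hence
$$Tg_t(x)-g_t(x)\le\Pr(\mathcal B)+E|N/m-1|\le\tau(1+H)+m^{-1/2}.$$
Since $H=O(1)$ and $h(0)\sim n/c$, this proves (10).

*Step 2: an extra packet.* Fix $i$ and let $d_t(x)=g_t(x+e_i)-g_t(x)$. Subtract the backward equations at $x+e_i$ and $x$. The events match in the two states, with two exceptions.

- If $x_i=0$, the larger state has additional wasted slots at rate at most $H$. They contribute at most $H\omega$.
- If $x_i<M$, a poll of node $i$ contributes $T^{x_i}(Tg_t-g_t)(x-x_ie_i)-d_t(x)\le\omega-d_t(x)$.

Let $\widetilde L$ be $L$ with the polls of node $i$ suppressed on $\{x_i<M\}$. Then
$$\partial_td_t\le\widetilde Ld_t+\mathbf 1\{x_i<M\}\big[(H+1)\omega-d_t\big].$$
Put $\eta=\max\{\ell,(H+1)\omega\}$. We have $d_0-\eta\le0$ and
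$$\partial_t(d_t-\eta)\le\big(\widetilde L-\mathbf 1\{x_i<M\}\big)(d_t-\eta).$$
The operator on the right is bounded and generates a positive semigroup. Therefore, for all $t$, $x$ and $i$,
$$0\le g_t(x+e_i)-g_t(x)\le\eta\le Cn^{-1/3}.\tag{11}$$

*Step 3: the arrivals in one event.* Let $Z$ now consist of $N\le nM$ independent Bernoulli$(\lambda)$ variables. Let $\psi$ be nondecreasing with $\psi(0)=0$. Harris' inequality [20] states that nondecreasing functions of independent variables have nonnegative covariance. Applying it to $\psi$ and $(|Z|-1)^+$ gives
$$\lambda(1-\lambda)\,\partial_\lambda E\psi=\operatorname{Cov}(|Z|,\psi)\ge\operatorname{Cov}(\mathbf 1\{Z\ne0\},\psi)=(1-\lambda)^NE\psi.$$
Here $N\lambda\le M$ and $(1-\lambda)^N\ge4^{-M}$. Since $E[|Z|\psi]=N\lambda E\psi+\operatorname{Cov}(|Z|,\psi)$, we obtain
$$E[(1+|Z|)\psi]\le C\lambda\,\partial_\lambda E\psi.\tag{12}$$

*Step 4: the variance.* Let $g$ be any of the functions $g_t$, and put $x^i=x-B_ie_i$. Split $Lg=L^+g-L^-g$ into the nonnegative parts
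$$L^+g=h(K)(Tg-g)(x)+\sum_i(T^{B_i}g-g)(x^i),\qquad L^-g=\sum_i[g(x)-g(x^i)].$$
Let $\dot L=\partial_\lambda L$. Let $\Gamma g$ be the sum over events of the rate times the expected squared change of $g$.

At a poll of node $i$, the change of $g$ is $\psi(Z)-[g(x)-g(x^i)]$, where $\psi(Z)\ge0$ is the increase caused by adding the arrivals to $x^i$. By (11), its square is at most
$$\eta|Z|\psi(Z)+\eta M[g(x)-g(x^i)].$$
A wasted slot obeys the same bound without the second term. So (12) gives
$$L^+g\le C\lambda\dot Lg,\qquad \Gamma g\le C\eta\,(\lambda\dot Lg+L^-g).\tag{13}$$

Now start from $X_0=0$. By Lemma 1, for $0\le s\le t$,
$$E\,Lg_{t-s}(X_s)=\frac{d}{dt}P_tF(0)\ge0.$$
Hence $E\,L^-g_{t-s}(X_s)\le E\,L^+g_{t-s}(X_s)$. The variance formula for the martingale $g_{t-s}(X_s)$, followed by (13) and Duhamel's formula, gives
$$\operatorname{Var}F(X_t)=\int_0^tE\,\Gamma g_{t-s}(X_s)\,ds\le C\eta\lambda\int_0^tE\,\dot Lg_{t-s}(X_s)\,ds=C\eta\,\rho\,\partial_\rho EF(X_t).$$
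The differentiation is valid because $L$ is a bounded operator that is polynomial in $\lambda$.

The function $EF(X_t)$ is nondecreasing in $\rho$ and lies in $[0,1]$. Thus $\int_0^1\operatorname{Var}F(X_t)\,d\rho\le C\eta$ for every $t$. Let $t\to\infty$ and apply Fatou's lemma on $(0,\rho_{\rm sat}^{(n)})$. Since $\sigma/n$ is a bounded multiple of $F$, the lemma follows. ∎

## Appendix B: Proof of Lemma 5

### A. The Case $\theta<1/2$

Let $p_k=\pi(K=k)$. An event lowers $K$ by at most one, and only a poll of a backlogged node can do so. Balancing the flow between $\{K\le k\}$ and its complement gives
$$np_{k+1}\ge p_k\,h(k)\big[1-(1-\lambda)^{n-k}\big].$$
For $k\ge2$ we have $kr(1-r)^{k-1}\le1/2$. Together with $h(0)=h(1)=(1-r)/r$, this yields $h(k)\ge(1-r)^{2-k}/(2r)$ for all $k$.

Put $q=-n\ln(1-r)\ge nr\ge c$ and $z=3/4+\theta/2$. Then $2\theta<z<1$ and $\rho\ge e^{-\theta q}$. For $k<zn$, the bracket above is at least $\rho(1-z)/2$. Hence
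$$\frac{p_{k+1}}{p_k}\ge\frac{1-z}{4q}\exp\Big[q\Big(\frac{k-2}n-\theta\Big)\Big].$$
Multiply these inequalities from any $k<n/2$ up to $\lfloor zn\rfloor-1$. For large $n$ there are at least $n/5$ factors. Their geometric mean is at least
$$\frac{1-z}{4q}\,e^{q(z/2-\theta-3/n)}.$$
This exceeds $e^5$ for all $q\ge c$, once $c$ and $n$ are large in terms of $\theta$. So $p_k\le e^{-n}$ for every $k<n/2$. ∎

### B. The Case $\theta>1/2$

Put $\varepsilon=\rho e^{c/2}=e^{-(\theta-1/2)c}$. Throughout, $c$ is large in terms of $\theta$, so that $c\varepsilon$ is small and $\rho<\rho_{\rm sat}$. Then $n$ is taken large, so that
$$h(k)\le(2n/c)\,e^{ck/n}.\tag{14}$$
We compare the cost of entering $\{K\ge n/2\}$ with the cost of leaving it. Of Theorem 2 we use only part (a), whose proof does not depend on this lemma.

*Step 1: the number of backlogged nodes.* Define
$$\Phi(k)=c\sum_{j=0}^{k-1}(1/2-j/n)^+,\qquad\Psi_0=e^{\Phi(K)+|x|}.$$
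The function $\Phi$ is nondecreasing and concave, and $\Phi(k)\ge cn/8$ for $k\ge n/2$.

Suppose that $K<n/2$. A wasted slot multiplies $\Psi_0$ on average by at most $\exp(e\varepsilon e^{-cK/n})$. By (14), wasted slots contribute at most $6\varepsilon n\Psi_0$ to $L\Psi_0$. A poll with $B_i\ge1$ multiplies $\Psi_0$ on average by at most $e^{-B_i(1-e\varepsilon)}\le1/2$. Thus
$$L\Psi_0\le(6\varepsilon n-K/2)\Psi_0.$$
The right side is positive only if $K<12\varepsilon n$, and then $\Phi(K)\le6c\varepsilon n\le n$. Consequently,
$$L\Psi_0\le ne^{n+|x|}\qquad\text{on }\{K<n/2\}.\tag{15}$$

*Step 2: long queues.* For a set $I$ of $k\ge1$ nodes, put $z_I=\exp(\sum_{i\in I}x_i)$, and let $z_\emptyset=1$. One arrival vector multiplies $z_I$ on average by at most $e^{2\lambda k}$. We use the inequality $e^{\alpha s}-1\le\alpha e^s$, valid for $0\le\alpha\le1$ and $s\ge0$. On $\{K<n/2\}$, the contributions to $Lz_I$ are bounded as follows.

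- Wasted slots contribute at most $4\varepsilon kz_I$, by (14).
- A poll of $j\notin I$ contributes at most $z_I(e^{2\lambda kx_j}-1)\le2\lambda k\,z_{I\cup\{j\}}$.
- A poll of $j\in I$ contributes at most $z_{I\setminus\{j\}}-(1-2\rho)z_I$. Indeed, $e^{x_j-(1-2\rho)B_j}\le1+2\rho e^{x_j}$. For $x_j\le M$ this is the inequality above. For $x_j>M$ it follows from $e^{-(1-2\rho)M}\le2\rho$.

Let $E_k$ be the average of $z_I$ over sets of size $k$, with $E_{n+1}=0$. Then
$$LE_k\le k\big[E_{k-1}-(1-2\rho-4\varepsilon)E_k+2\rho E_{k+1}\big].$$
Put $\Psi_1=\sum_{k=1}^n3^{-k}E_k/k$, so that $\Psi_1\le e^{|x|}$. Since $8\rho+4\varepsilon\le1/6$ and $E_n=e^{|x|}$, summation gives
$$L\Psi_1\le1-\tfrac12\,3^{-n}e^{|x|}\qquad\text{on }\{K<n/2\}.\tag{16}$$

Let $b_n=2n(3e)^n$, $\beta=b_ne^{-cn/8}$, and
$$V=\min\{1,\ e^{-cn/8}(\Psi_0+b_n\Psi_1)\}.$$
Then $V=1$ on $\{K\ge n/2\}$. Where $V<1$, equations (15) and (16) give $LV\le\beta$. Where $V=1$, we have $LV\le0$. Therefore
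$$P_tV\le V+t\beta\qquad\text{for all }t\ge0.\tag{17}$$

*Step 3: typical states.* Let $y=y_{\max}$ and $m=y/(1-y)$. We have $My^M\le S(y)\le2\rho e^c/c\le M/2$ for finite $M$. Since $S(y)=m(1-y^M)$, it follows for all $M\ge e^c$ that
$$m\le2S(y)\le4\varepsilon e^{c/2}/c.$$
In particular, $\rho m<1/2$ and $\nu_y(k^2)=m+2m^2<M$. For finite $M$, we also have
$$k\,\mathbf 1\{k>M\}\le2(k-M/2)^+\le k^2/M.$$
Theorem 2(a) and Lemma 2 now show that $\pi(\mathcal T)\to1$, where
$$\mathcal T=\Big\{x:\ \rho|x|\le n/2,\ \ \sum_ix_i\mathbf 1\{x_i>M\}\le n\Big\}.$$

*Step 4: leaving congestion.* Start from $x\in\mathcal T$. Call a queue *short* if $1\le x_i\le M$, and *long* if $x_i>M$. At most $n/M$ queues are long. Ignore polls of empty nodes and wasted slots without arrivals. Consider the event that the next events are exactly the polls of the short queues, in any order, and that no packet arrives during these batches.

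When $j$ short queues remain, (14) bounds the total event rate by $n+\rho ne^{cj/n}$. The next event is therefore a poll of a short queue with probability at least
$$\frac j{2n}\,e^{-c(j/n-\theta)^+}.$$
The batches contain no arrivals with probability at least $(1-\lambda)^{n|x|}\ge e^{-n}$. Given this sequence of events, its mean duration is at most $n$, so it ends by time $2n$ with probability at least $1/2$. The final state has $K\le n/M$ and $|x|\le n$. There,
$$V\le e^{-cn/8}(e^{2n}+b_ne^n)\le1/2.$$
Multiplying these probabilities and using $n!\ge(n/e)^n$, we find that the chain reaches $\{V\le1/2\}$ by time $2n$ with probability at least
$$p=\tfrac12\,(2e^2)^{-n}\exp\big[-cn(1-\theta)^2/2-c\big].$$

By the strong Markov property and (17), $P_{2n}V-V\le2n\beta-p/2$ on $\mathcal T\cap\{K\ge n/2\}$. Elsewhere, $P_{2n}V-V\le2n\beta$. Since $\pi(P_{2n}V-V)=0$ and $6e^3<e^5$, for large $n$ we obtain
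$$\pi\big(\mathcal T\cap\{K\ge n/2\}\big)\le\frac{4n\beta}{p}\le\exp\Big[5n-\frac{cn}2\Big(\frac14-(1-\theta)^2\Big)\Big].$$
Because $\theta>1/2$, the right side tends to zero once $c$ is large. Together with $\pi(\mathcal T)\to1$, this proves the claim. ∎
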